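\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Exists}{\textsc{Exists\-CertainlyPO-Assignment}}
\newcommand{\Highest}{\textsc{Assignment\-With\-HighestPO-Probability}}
\newcommand{\POProb}{\textsc{PO-Probability}}

\begin{document}

\title{A Short Proof that Certainly Pareto Optimal Allocation is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ items are to be assigned to $n$ agents whose strict preferences are drawn at random. Is some assignment Pareto optimal with probability one? Aziz, de Haan, and Rastegari proved that this question is NP-complete in two models: (1) the joint probability model, even with two possible preference profiles, and (2) the lottery model, in which agents draw their preferences independently. Their proofs rest on a hardness theorem for serial dictatorship. We prove both statements directly by one reduction from graph $3$-colouring, which uses three agents and three items per vertex and nothing else. We also give a short proof of their fixed-parameter result: in the lottery model with $k$ uncertain agents, the probability that a given assignment is Pareto optimal can be computed in time $3^k$ times a polynomial in the input size.
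\end{abstract}

\begin{keyword}
Assignment problem, Pareto optimality, uncertain preferences, graph colouring.

\emph{JEL}: C63 and C78
\end{keyword}

\maketitle

\section{Introduction}

An allocation is Pareto optimal (PO) if no agent can be helped without harming another. In the assignment problem, where each of $n$ agents is to receive one of $n$ items, this requirement is easy to meet when preferences are known. One runs \emph{serial dictatorship}: the agents choose one after another, each taking her favourite remaining item. Every PO assignment arises in this way~\cite{AS98}. When preferences are uncertain, one would like an assignment that is \emph{certainly PO}, that is, PO with probability one. Such an assignment need not exist.

Aziz, de Haan, and Rastegari~\cite{AHR16} showed that deciding its existence is NP-complete; see also the later article with Bir\'o~\cite{ABHR19}. They start from a theorem of Saban and Sethuraman~\cite{SS15}: it is NP-complete to decide whether some order of the agents makes serial dictatorship give a specified item to a specified agent. They then compare runs of serial dictatorship under different profiles by induction. A complete proof along this route has to include the hardness of the serial dictatorship problem, for which Asinowski, Keszegh, and Miltzow~\cite{AKM14} give a reduction from 1-in-3-SAT with variable gadgets, clause gadgets and a collecting agent. Steindl and Zehavi~\cite{SZ20} study assignments that are PO under several profiles of incomplete lists. They adapt the reduction of~\cite{AHR16}, and they also give reductions from 3-SAT, built on three constructions of profiles, that bound the lengths of the lists. Kavitha, Matuschke, and Schmidt-Kraepelin~\cite{KMS26} prove hardness from vertex cover for a related but different notion, Pareto optimality under partial orders in which incomparability is read as indifference.

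We work with the two models of~\cite{AHR16}.
\begin{itemize}
\item \textbf{Lottery Model}: every agent has her own distribution over preference lists, and the agents draw independently.
\item \textbf{Joint Probability Model}: the whole profile is drawn from a single distribution.
\end{itemize}
Each distribution is given by listing its support together with positive rational probabilities. We keep the names that~\cite{AHR16} gives to the following problems.
\begin{itemize}
\item \Exists: decide whether some assignment is certainly PO.
\item \Highest: find an assignment that is most likely to be PO.
\item \POProb: find the probability that a given assignment is PO.
\end{itemize}

\paragraph{Results}
We give a new proof of the main hardness result of~\cite{AHR16}: \Exists{} is NP-complete in the joint probability model, even with two profiles (Theorem~\ref{thm:joint}), and in the lottery model, even with at most two lists per agent (Theorem~\ref{thm:lottery}). The only result that we import is the NP-completeness of $3$-colouring. The reduction has one kind of gadget, and the same two claims settle both models. It needs no clause or edge gadgets, no characterization by serial dictatorship, and no induction.

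Each vertex gets three items, one per colour, and three agents, one of whom is its leader. One profile forces these agents to share these items, so the leader's item colours the vertex. A second profile makes adjacent leaders of the same colour want to swap. Two ideas here come from~\cite{AHR16}: using one profile to restrict the assignment and another to test it, and representing an edge by a swap, which is the gadget of their \#P-hardness proof (Remark~\ref{rem:count}). What we add is to stack three copies of that gadget, so that the choice of an assignment becomes the choice of a colouring. We are not aware of an earlier use of this reduction.

We also shorten the longest proof in~\cite{AHR16}, which shows that \POProb{} in the lottery model is fixed-parameter tractable in the number $k$ of uncertain agents. That proof counts weighted homomorphisms into a graph with more than $2^{k^2}$ vertices. We use instead Robinson's recurrence for acyclic digraphs~\cite{Rob73}, in the weighted form due to Tian and He~\cite{TH09} (see also~\cite{KR20}), and obtain the factor $3^k$ (Theorem~\ref{thm:fpt}). Table~\ref{table:summary} compares the proofs.

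\begin{table}[h]
\centering
\small
\begin{tabular}{p{0.36\textwidth}p{0.29\textwidth}p{0.22\textwidth}}
\toprule
\textbf{Statement} & \textbf{Proof in~\cite{AHR16}} & \textbf{Proof here}\\
\midrule
Existence is NP-complete (joint model, two profiles) & hardness theorem of~\cite{SS15}, then an induction & $3$-colouring\\
\midrule
Existence is NP-complete (lottery model) & hardness theorem of~\cite{SS15}, then a second induction & the same reduction\\
\midrule
The PO probability is FPT (lottery model, $k$ uncertain agents) & homomorphism counting, factor $2^{O(k^2)}$ & one recurrence, factor $3^k$\\
\bottomrule
\end{tabular}
\caption{Summary of the proofs. Theorems 2, 6 and 9 of~\cite{AHR16} correspond to Theorems~\ref{thm:joint}, \ref{thm:lottery} and~\ref{thm:fpt} below.}
\label{table:summary}
\end{table}

\section{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $n$ items. A \emph{preference list} is a strict linear order on $O$, written from best to worst. A \emph{profile} $\succ$ consists of one list $\succ_i$ for each agent $i$. An \emph{assignment} is a bijection $p\colon N\to O$. An assignment $q\neq p$ \emph{dominates} $p$ if $q(i)\succ_i p(i)$ whenever $q(i)\neq p(i)$, and $p$ is \emph{PO} if no assignment dominates it. An agent is \emph{uncertain} if she has more than one possible list.

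Agent $i$ \emph{envies} agent $j$ if $p(j)\succ_i p(i)$. The \emph{envy graph} of $p$ under $\succ$ has vertex set $N$ and an arc $i\to j$ whenever $i$ envies $j$.

\begin{fact}[Folklore]\label{fact:cycle}
An assignment is PO if and only if its envy graph is acyclic.
\end{fact}
\begin{proof}
Trading along a cycle gives a dominating assignment. Conversely, let $q$ dominate $p$. Each agent $i$ whose item changes envies the former holder of $q(i)$, whose item also changes. Following these arcs leads to a cycle.
\end{proof}

\begin{fact}[Garey, Johnson, and Stockmeyer~\cite{GJS76}]\label{fact:col}
It is NP-complete to decide whether a simple graph $G=(V,E)$ is $3$-colourable, that is, whether there is a map $\chi\colon V\to\{1,2,3\}$ with $\chi(u)\neq\chi(v)$ for all $uv\in E$.
\end{fact}

\begin{example}
Two agents rank two items independently and uniformly at random. Either assignment is dominated exactly when each agent prefers the other's item, which has probability $1/4$. So no assignment is certainly PO.
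\end{example}

\section{Joint Probability Model}

We first describe the construction used for both models. Let $G=(V,E)$ be a graph; we may assume that it has no isolated vertices. The \emph{block} of a vertex $v$ consists of three items $v_1,v_2,v_3$ and three agents, a \emph{leader} and two \emph{fillers}. Item $v_c$ has \emph{colour} $c$. Put $\Gamma_c(v)=\{u_c: uv\in E\}$ and define two lists:
\begin{align*}
A_v:&\quad v_1,\ v_2,\ v_3,\ \dots\\
B_v:&\quad \Gamma_1(v),\ v_1,\ \Gamma_2(v),\ v_2,\ \Gamma_3(v),\ v_3,\ \dots
\end{align*}
Each set, and the remaining items indicated by the dots, are written in any fixed order. The fillers of $v$ always have the list $A_v$. For $S\subseteq V$, let $\succ^S$ be the profile in which the leader of $v$ has the list $B_v$ if $v\in S$, and $A_v$ otherwise. All the lists can be written down in polynomial time.

\begin{theorem}\label{thm:joint}
In the joint probability model, \Exists{} is NP-complete, even if only two profiles are possible.
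\end{theorem}
\begin{proof}
The problem is in NP, since we can guess an assignment and apply Fact~\ref{fact:cycle} to every listed profile. For hardness, give probability $1/2$ to each of $\succ^{\emptyset}$ and $\succ^{V}$.

\begin{claim}\label{claim:sound}
If an assignment $p$ is PO under both $\succ^\emptyset$ and $\succ^V$, then $G$ is $3$-colourable.
\end{claim}
\begin{proof}
Under $\succ^\emptyset$, every agent prefers the items of her own block to all others. Let the agents who hold an item of their own block keep it, and give the other items of each block to the other agents of that block. Everyone whose item changes gains. Since $p$ is PO, nothing changes. Hence the leader of each $v$ holds $v_{\chi(v)}$ for some $\chi(v)\in\{1,2,3\}$.

Suppose that $uv\in E$ and $\chi(u)=\chi(v)=c$. The list $B_v$ ranks $u_c$ above $v_c$, and $B_u$ ranks $v_c$ above $u_c$. So under $\succ^V$ the two leaders gain by swapping, a contradiction. Thus $\chi$ is a $3$-colouring.
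\end{proof}

\begin{claim}\label{claim:complete}
If $G$ is $3$-colourable, then some assignment is PO under $\succ^S$ for all $S\subseteq V$.
\end{claim}
\begin{proof}
Let $\chi$ be a $3$-colouring. Give $v_{\chi(v)}$ to the leader of $v$, and the other two items of the block to its fillers. Line up the agents by increasing colour of their items, with fillers before leaders within each colour.

A filler holding $v_c$ prefers to it only items of smaller colour. A leader holding $v_c$, with either list, prefers to it only items of smaller colour and possibly items of $\Gamma_c(v)$. The latter are held by fillers, because $\chi(v)=c$ and so no neighbour of $v$ has colour $c$. Hence, under every $\succ^S$, each agent envies only agents earlier in the line, and Fact~\ref{fact:cycle} applies.
\end{proof}

By the two claims, a certainly PO assignment exists if and only if $G$ is $3$-colourable. Fact~\ref{fact:col} completes the proof.
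\end{proof}

\begin{corollary}\label{cor:joint}
In the joint probability model, \Highest{} is NP-hard, even if only two profiles are possible.
\end{corollary}
\begin{proof}
A certainly PO assignment exists if and only if an assignment of highest PO probability is certainly PO, and the latter can be tested in polynomial time.
\end{proof}

\section{Lottery Model}

Claim~\ref{claim:complete} covers every combination of the leaders' lists, so the lottery model needs no new hardness argument.

\begin{theorem}\label{thm:lottery}
In the lottery model, \Exists{} is NP-complete, even if every agent has at most two possible lists.
\end{theorem}
\begin{proof}
For membership in NP we use the test of~\cite{AHR16}. Given an assignment, draw an arc $i\to j$ if $i$ envies $j$ under at least one of her lists. This graph contains the envy graph of every possible profile. Conversely, a simple cycle in it uses only one arc out of each of its agents, so by independence it occurs with positive probability. By Fact~\ref{fact:cycle}, the assignment is certainly PO exactly when this graph is acyclic.

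For hardness, let the leader of each $v$ draw $A_v$ or $B_v$ with probability $1/2$ each. The possible profiles are the $\succ^S$ with $S\subseteq V$. By Claims~\ref{claim:sound} and~\ref{claim:complete}, a certainly PO assignment exists if and only if $G$ is $3$-colourable.
\end{proof}

\begin{corollary}
In the lottery model, \Highest{} is NP-hard, even if every agent has at most two possible lists.
\end{corollary}
\begin{proof}
Argue as for Corollary~\ref{cor:joint}, using the test in the proof of Theorem~\ref{thm:lottery}.
\end{proof}

We turn to the probability that a given assignment is PO.

\begin{remark}\label{rem:count}
\upshape
Keep only the leaders and the items of colour $1$, and give $v_1$ to the leader of $v$. Under $\succ^S$, the leaders of vertices outside $S$ envy nobody, and the others envy exactly their neighbours. So the assignment is PO if and only if $S$ is independent in $G$, and its PO probability is $2^{-|V|}$ times the number of independent sets. In the language of graphs, this is the reduction by which~\cite[Theorem~8]{AHR16} proves \POProb{} \#P-hard. We do not claim to simplify that proof.
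\end{remark}

\begin{theorem}\label{thm:fpt}
In the lottery model with $k$ uncertain agents, \POProb{} can be solved in time $3^k\cdot L^{O(1)}$, where $L$ is the input size.
\end{theorem}
\begin{proof}
Let $U$ be the set of uncertain agents and $D$ the random envy graph of the given assignment. The arcs leaving agents outside $U$ are fixed. If these agents contain a cycle, the answer is $0$, so assume that they do not.

As in~\cite{AHR16}, we keep track only of the paths between uncertain agents. Let $H$ be the digraph on $U$ with an arc $i\to j$, possibly a loop, whenever $D$ has a walk of positive length from $i$ to $j$ with no interior vertex in $U$. Every cycle of $D$ meets $U$, so $D$ is acyclic if and only if $H$ is, where loops count as cycles. The arcs of $H$ leaving $i$ depend only on the list drawn by $i$, and for each list they can be found by graph search.

For $S\subseteq U$, let $a(S)$ be the probability that the induced subgraph $H[S]$ is acyclic. For $i\in S$, let $s_i(S)$ be the probability that $i$ is a sink of $H[S]$, that is, has no arc into $S$. This is a sum over the lists of $i$. By Fact~\ref{fact:cycle}, we want $a(U)$. We have $a(\emptyset)=1$, and we claim that for $S\neq\emptyset$,
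\begin{equation}\label{eq:rec}
a(S)=\sum_{\emptyset\neq T\subseteq S}(-1)^{|T|+1}\,a(S\setminus T)\prod_{i\in T}s_i(S).
\end{equation}
A nonempty acyclic digraph has a sink. So the event that $H[S]$ is acyclic is the union, over $i\in S$, of the events $E_i$ that $H[S]$ is acyclic and $i$ is a sink of it. Sinks lie on no cycle, so $\bigcap_{i\in T}E_i$ occurs exactly when every $i\in T$ is a sink of $H[S]$ and $H[S\setminus T]$ is acyclic. These $|T|+1$ conditions concern the lists of disjoint sets of agents and are therefore independent. Inclusion--exclusion gives~\eqref{eq:rec}.

Evaluate~\eqref{eq:rec} in order of increasing $|S|$. There are $3^k$ pairs $T\subseteq S\subseteq U$. Let $d$ be the product of the denominators in the input. After multiplying~\eqref{eq:rec} by $d^{|S|}$, all terms and partial sums are integers of absolute value at most $(2d)^k$, so each term takes time polynomial in $L$.
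\end{proof}

\section{Conclusions}

The hardness of finding a certainly PO assignment has an elementary source. One profile can make an assignment encode a colouring, and a second can make every monochromatic edge a profitable swap. This proves the NP-completeness theorems of~\cite{AHR16} for both models at once. The reduction uses a linear number of uncertain agents. A natural next question is how the complexity of \Exists{} depends on the number of uncertain agents, the parameter that makes \POProb{} tractable in the lottery model.

\end{document}
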